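\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hs}{\widehat{\sigma}}
\DeclareMathOperator{\Var}{Var}
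\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\SubOpt}{SubOpt}
\allowdisplaybreaks

\title{A Short Proof of the Variance-Aware Suboptimality Bound for\\ Distributionally Robust Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust offline reinforcement learning (RL) uses logged data to find a policy that tolerates changes in the dynamics. For linear models with $d$-rectangular total variation uncertainty, Liu and Xu proved an instance-dependent suboptimality bound for a variance-aware form of pessimistic value iteration. We give a short proof of this theorem, for the same algorithm and under a weaker sample size condition. The key observation is that the algorithm's penalty is linear in the features, so every value function it can produce lies in a fixed family with $d+1$ parameters. The scalar inequalities of Hoeffding and Bernstein, applied on one grid, then control all the regressions. The proof needs no reference-advantage decomposition, self-normalized martingale inequality, cover of matrices, or induction on high-probability events. It also removes the coverage assumption from the guarantee for the unweighted algorithm. A brief additional argument removes the factor $\sqrt d$ from the variance-aware bound.
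\end{abstract}

\section{Introduction}
A policy learned from an offline dataset may be deployed under dynamics other than those that generated the data. The distributionally robust Markov decision process (DRMDP) \citep{iyengar,nilim} models this by scoring each policy against the least favorable kernel in an uncertainty set. For large state spaces, the $d$-rectangular linear DRMDP \citep{goyal,ma} is a tractable special case. Its transitions are mixtures of $d$ factor distributions, and each factor is perturbed separately.

Liu and Xu \citep{source} introduced two algorithms for this model, DRPVI and its variance-aware refinement VA-DRPVI. Their main theorem \citep[Theorem 5.2]{source} bounds the suboptimality of VA-DRPVI by
\[
\tilde O(\sqrt d)\cdot\sup_{P\in\cU^\rho(P^0)}\sum_{h=1}^H\EE^{\pi^\star,P}\Big[\sum_{i=1}^d\|\phi_i(s_h,a_h)\one_i\|_{\Sigma_h^{\star-1}}\,\Big|\,s_1=s\Big],
\]
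where $\Sigma^\star_h$ is a variance-weighted covariance matrix. The difficulty is that the regression target at step $h$ is computed from the same trajectories as the regression itself. Their proof places this target in a class indexed by a vector and a matrix. That class has metric entropy $\tilde O(d^2)$, which is too large for a direct union bound. They therefore split the target into a fixed reference and a small advantage, following \citep{xiong}, and keep the advantage small by a backward induction on high-probability events. This leads us to ask:
\begin{center}
\emph{Does the same guarantee, for the same algorithm, follow from a direct union bound?}
\end{center}
It does. The features are nonnegative, so for every positive definite matrix $A$,
\begin{equation}\label{eq:key}
\|\phi_i(s,a)\one_i\|_{A}=\phi_i(s,a)\sqrt{A_{ii}}.
\end{equation}
Subtracting the penalty thus only shifts the weight vector of a linear function, and the relevant entropy is $\tilde O(d)$. We draw the following consequences.
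\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \citep{source} from \eqref{eq:key}, one concentration lemma and one deterministic lemma (Theorem~\ref{th:va}). The condition $K\ge\tilde O(H^4/\kappa^2)$ of \citep{source} is not needed. Table~\ref{tab} compares the two proofs.
\item The same lemmas give the guarantee for DRPVI \citep[Theorem 4.4]{source} for every sample size and with no coverage assumption (Theorem~\ref{th:warm}).
\item As a supplement that the main proof does not use, we reduce the multiplier $\tilde O(\sqrt d)$ to $\tilde O(1)$ (Proposition~\ref{pr:log}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the bound for VA-DRPVI. Here $K$ is the number of trajectories and $\kappa$ is the coverage constant of Assumption~\ref{as:cov}.}\label{tab}
\begin{tabular}{lll}
\toprule
& Liu and Xu \citep{source} & This paper\\
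\midrule
Entropy of the value class & $\tilde O(d^2)$ & $\tilde O(d)$\\
Regression error & four reference and advantage terms & noise and ridge bias\\
Bounds on the noise & self-normalized vector martingales & independent scalar sums\\
Dependence across steps & induction on events & one uniform event\\
Sample size & $\tilde O(d^2H^6/\kappa+H^4/\kappa^2)$ & $\tilde O(d^2H^6/\kappa)$; see Remark~\ref{rm:strength}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations:} Let $[n]=\{1,\dots,n\}$, let $\one_i$ be the $i$-th standard basis vector, and let $\|x\|_A=\sqrt{x^\top Ax}$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. We write $[x]_\alpha=\min\{x,\alpha\}$ and $[x]_{[0,m]}=\min\{m,\max\{0,x\}\}$, and apply both pointwise to functions. The mean and variance of $f(s')$ under $s'\sim P^0_h(\cdot|s,a)$ are $[\PP_h^0f](s,a)$ and $[\Var_hf](s,a)$, and $\VV_hf=\max\{1,\Var_hf\}$. For a failure probability $\delta\in(0,1)$, we fix
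\begin{equation}\label{eq:NL}
N=8dHK/\delta,\qquad L=50\,d\log N,\qquad\text{so that}\qquad 100\,d\le L\le 2N^2 .
\end{equation}
The notation $\tilde O$ hides constants and powers of $\log N$.

\section{Most Related Work}
\paragraph{Linear DRMDPs.} Ma et al.\ \citep{ma} formulated the model, building on the factor uncertainty sets of \citep{goyal}. For their unpenalized algorithm they already use a net over linear functions. The algorithms and the two upper bounds studied here are due to Liu and Xu \citep{source}. Wang, Shi and Chi \citep{wang} independently obtained bounds of the same form, including one without coverage for the unweighted case. They handle dependence across steps by subsampling the data, so their algorithms are different and require an analysis of the subsampling. Later work on the online problem \citep{lww} again covers the matrix inside the bonus, and work on a regularized offline problem \citep{tang} uses the diagonal penalty with multiplier $\tilde O(dH)$. We know of no earlier proof of the theorem that uses \eqref{eq:key} to shrink the value class.

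\paragraph{Techniques from standard linear MDPs.} Apart from this use of \eqref{eq:key}, our tools are known. Uniform concentration over a class of value functions follows \citep{jin20}. Lemma~\ref{le:det} is a form of the pessimism argument of \citep{jin21}, which was adapted to DRMDPs in \citep{source,wang}. Zanette, Wainwright and Brunskill \citep{zanette} save a factor $\sqrt d$ by designing a pessimistic critic whose Q-functions remain linear. Our point is that DRPVI and VA-DRPVI already have this property, up to clipping. Conditioning on the design and applying Bernstein's inequality in a single direction appears, for example, in \citep{wagenmaker}. Variance-weighted regression comes from \citep{zhou}, and the use of a coarse value estimate to control variances in the offline setting appears in \citep{yin,xiong}. The reference-advantage idea of \citep{xiong} enters only in Proposition~\ref{pr:log}.

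\section{Problem Formulation}
We use the setting of \citep{source}. As there, measurability and attainment of maxima over actions are taken for granted.

\paragraph{$d$-rectangular linear DRMDPs.} The state space is $\cS$, the action space is $\cA$, and the horizon is $H$. The rewards $r_h:\cS\times\cA\to[0,1]$ and the nominal kernels $P_h^0$ have the following structure.
\begin{assumption}\label{as:lin}
There are a known map $\phi$ from $\cS\times\cA$ to the probability simplex of $\RR^d$, known vectors $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$, and unknown probability measures $\mu^0_{h,i}$ on $\cS$, such that $r_h=\phi^\top\theta_h$ and $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i}$.
\end{assumption}
In particular $\|\phi\|_2\le1$. Let $\cU^\rho_{h,i}$ be the set of probability measures within total variation distance $\rho$ of $\mu^0_{h,i}$. A sequence of kernels $P$ belongs to $\cU^\rho(P^0)$ if each $P_h(\cdot|s,a)$ has the form $\sum_i\phi_i(s,a)\mu_i$ with $\mu_i\in\cU^\rho_{h,i}$. Let $V_h^{\pi,P}$ be the expected reward of policy $\pi$ under $P$ from step $h$ onward. The robust values are $V_h^\pi=\inf_{P\in\cU^\rho(P^0)}V_h^{\pi,P}$ and $V_h^\star=\sup_\pi V_h^\pi$. We omit $\rho$ from their notation.

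\paragraph{Robust Bellman equation.} For $V:\cS\to[0,H]$, put
\[
z_{h,i}(V)=\int V\,d\mu_{h,i}^0,\qquad \nu_{h,i}(V)=\inf_{\mu\in\cU^\rho_{h,i}}\int V\,d\mu,\qquad \cT_hV=\phi^\top\big(\theta_h+\nu_h(V)\big).
\]
Then $\PP_h^0V=\phi^\top z_h(V)$, and $\cT_h$ is monotone and nonexpansive in the supremum norm. We use two standard facts on which the algorithms are built. First, there is a deterministic optimal policy $\pi^\star$, and for every deterministic $\pi$,
\begin{equation}\label{eq:bellman}
V_h^\pi(s)=[\cT_hV^\pi_{h+1}](s,\pi_h(s)),\qquad V_h^\star(s)=\max_a\,[\cT_hV^\star_{h+1}](s,a),
\end{equation}
with zero values at step $H+1$ \citep{iyengar,online}. Second, total variation duality \citep{shi} states that
\begin{equation}\label{eq:dual}
\nu_{h,i}(V)=\max_{\alpha\in[0,H]}\Big\{z_{h,i}([V]_\alpha)-\rho\big(\alpha-\inf_s[V(s)]_\alpha\big)\Big\}.
\end{equation}

\paragraph{Offline dataset and the learning goal.} The dataset $\cD$ consists of $K$ independent trajectories of a behavior policy $\pi^b$ under $P^0$. Trajectory $\tau$ has transitions $(s_h^\tau,a_h^\tau,s_{h+1}^\tau)$. We abbreviate
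\[
\phi_h^\tau=\phi(s_h^\tau,a_h^\tau),\qquad \sd_h^\tau(f)=\sqrt{[\Var_hf](s_h^\tau,a_h^\tau)}.
\]
The goal is to make $\SubOpt(\hat\pi,s,\rho)=V_1^\star(s)-V_1^{\hat\pi}(s)$ small. For matrices $A=(A_h)_{h\in[H]}$, the uncertainty function of \citep{source} is
\[
\Phi(A,s)=\sup_{P\in\cU^\rho(P^0)}\sum_{h=1}^H\EE^{\pi^\star,P}\Big[\sum_{i=1}^d\|\phi_i(s_h,a_h)\one_i\|_{A_h}\,\Big|\,s_1=s\Big].
\]

\section{Warmup: Robust Pessimistic Value Iteration without Coverage}
Both algorithms of \citep{source} are instances of one procedure. Its inputs are a dataset, a ridge parameter $\lambda\in[H^{-2},1]$, a multiplier $\beta\ge0$, and weights $\sigma_h^2(s,a;\alpha)\in[1,H^2]$ defined for $\alpha\in[0,H]$. Write $\sigma_h^\tau(\alpha)=\sigma_h(s_h^\tau,a_h^\tau;\alpha)$ and
\begin{gather*}
\Sigma_h(\alpha)=\lambda I+\sum_{\tau=1}^K\frac{\phi_h^\tau\phi_h^{\tau\top}}{\sigma_h^\tau(\alpha)^2},\qquad
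u_{h,i}(\alpha)=\|\one_i\|_{\Sigma_h(\alpha)^{-1}},\\
\hat z_h(f,\alpha)=\Sigma_h(\alpha)^{-1}\sum_{\tau=1}^K\frac{\phi_h^\tau f(s_{h+1}^\tau)}{\sigma_h^\tau(\alpha)^2}.
\end{gather*}
Starting from $\hV_{H+1}=0$, the procedure takes the following steps for $h=H,\dots,1$.
\begin{enumerate}[leftmargin=*]
\item For each $i\in[d]$, compute the following maximum and a maximizer $\alpha_{h,i}$:
\begin{equation}\label{eq:nuhat}
\hat\nu_{h,i}=\max_{\alpha\in[0,H]}\Big\{\hat z_{h,i}([\hV_{h+1}]_\alpha,\alpha)-\rho\big(\alpha-\inf_s[\hV_{h+1}(s)]_\alpha\big)\Big\}.
\end{equation}
\item Set $\hQ_h=\big[\phi^\top(\theta_h+\hat\nu_h)-\beta\sum_{i}\|\phi_i\one_i\|_{\Sigma_h(\alpha_{h,i})^{-1}}\big]_{[0,H-h+1]}$.
\item Let $\hat\pi_h$ be greedy for $\hQ_h$, and set $\hV_h(s)=\max_a\hQ_h(s,a)$.
\end{enumerate}
DRPVI \citep[Algorithm 1]{source} is the case $\sigma\equiv1$. There $\Sigma_h(\alpha)$ equals $\Lambda_h=\lambda I+\sum_\tau\phi_h^\tau\phi_h^{\tau\top}$.

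\begin{theorem}\label{th:warm}
Let Assumption~\ref{as:lin} hold and let $K\ge1$. Run DRPVI with $\lambda=1$ and $\beta_1=H\sqrt L=\tilde O(\sqrt dH)$. With probability at least $1-\delta$,
\[
\SubOpt(\hat\pi,s,\rho)\le2\beta_1\,\Phi(\Lambda^{-1},s)\qquad\text{for all }s\in\cS.
\]
\end{theorem}
The proof is in Appendix~\ref{ap:warm}, which also states all the lemmas needed for the main theorem.

\section{The Variance-Aware Bound}
\begin{assumption}\label{as:cov}
The constant $\kappa=\min_h\lambda_{\min}\big(\EE^{\pi^b,P^0}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\big)$ is positive.
\end{assumption}

\paragraph{Variance estimation.} VA-DRPVI \citep[Algorithm 2]{source} receives $\cD$ and an independent copy $\cD'$. It first runs DRPVI on $\cD'$, with the parameters of Theorem~\ref{th:warm}, and obtains pilot values $\hV'_h$. Let $\tilde z_{h,1}(\alpha)$ and $\tilde z_{h,2}(\alpha)$ be the estimates $\hat z_h$ for the targets $[\hV'_{h+1}]_\alpha$ and $[\hV'_{h+1}]_\alpha^2$, computed on $\cD'$ with unit weights. Given an offset $\gamma\ge0$, set
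\begin{equation}\label{eq:sigma}
\begin{aligned}
\hat v_h(s,a;\alpha)&=\big[\phi(s,a)^\top\tilde z_{h,2}(\alpha)\big]_{[0,H^2]}-\big[\phi(s,a)^\top\tilde z_{h,1}(\alpha)\big]_{[0,H]}^2,\\
\hs_h^2(s,a;\alpha)&=\max\{1,\ \hat v_h(s,a;\alpha)-\gamma\}.
\end{aligned}
\end{equation}

\paragraph{Variance-weighted regression.} The algorithm then runs the procedure on $\cD$ with $\sigma=\hs$ and $\beta=\beta_2$. Its guarantee involves the matrices
\[
\Sigma_h^\star=\lambda I+\sum_{\tau=1}^K\frac{\phi_h^\tau\phi_h^{\tau\top}}{[\VV_hV_{h+1}^\star](s_h^\tau,a_h^\tau)}.
\]

\begin{theorem}[Main theorem]\label{th:va}
Let Assumptions~\ref{as:lin} and~\ref{as:cov} hold, and suppose that
\[
\gamma_0:=10H^3\sqrt{L/(K\kappa)}\ \le\ \gamma\ \le\ 1 .
\]
Run VA-DRPVI with $\lambda=H^{-2}$ and $\beta_2=5\sqrt L=\tilde O(\sqrt d)$. With probability at least $1-\delta$,
\[
\SubOpt(\hat\pi,s,\rho)\le2\beta_2\,\Phi(\Sigma^{\star-1},s)\qquad\text{for all }s\in\cS.
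\]
\end{theorem}
The proof is in Appendix~\ref{ap:va}.

\begin{remark}\label{rm:strength}
Theorem~\ref{th:va} contains \citep[Theorem 5.2]{source}. The offset used there is $\tilde O(dH^3/\sqrt{K\kappa})$, which is the choice $\gamma=\sqrt d\,\gamma_0$. For this choice our hypothesis reads $K\ge100\,dLH^6/\kappa=\tilde O(d^2H^6/\kappa)$, the first of their two sample size conditions. The smaller offset $\gamma=\gamma_0$ needs only $K\ge\tilde O(dH^6/\kappa)$. The factor $2$ in front of $\beta_2$ also arises in their proof \citep[Lemma D.1]{source}, and their statement absorbs it into $\tilde O(\sqrt d)$.
\end{remark}

\section{The Gap to the Information-Theoretic Lower Bound}
Liu and Xu also construct instances, with Gaussian reward noise, that give a lower bound of a constant times $\Phi(\Sigma^{\star-1},s)$ \citep[Theorem 6.1]{source}. That is a separate result, which we neither use nor reprove. It differs from their upper bound by $\tilde O(\sqrt d)$. At their sample size, this factor can be removed from the upper bound.

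\begin{proposition}\label{pr:log}
If in addition $\sqrt d\,\gamma_0\le1$, then Theorem~\ref{th:va} also holds with $\beta_2=5\sqrt{50\log N}=\tilde O(1)$.
\end{proposition}
The reason is that a scalar inequality pays for the dimension only through the size of the grid. Appendix~\ref{ap:log} gives the proof.

\section{Conclusions}
With simplex features, the diagonal penalty is a shift of the linear weights. The value functions of DRPVI and VA-DRPVI therefore form a class small enough for a direct union bound, and both upper bounds of \citep{source} follow from classical inequalities for independent variables. The variance-aware bound still relies on uniform coverage and on a sample size that grows like $H^6$. We do not know how far these two requirements can be relaxed.

\appendix

\section{Proof of Theorem~\ref{th:warm}}\label{ap:warm}
The three lemmas below concern the general procedure under Assumption~\ref{as:lin}. They are proved in Appendix~\ref{ap:lemmas}.

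\paragraph{Step 1: identifying the value class.} Define
\[
f_{w,m}(s)=\big[\max_a\phi(s,a)^\top w\big]_{[0,m]},\qquad
\cV=\big\{f_{w,m}:\ w\in[-N^3,N^3]^d,\ m\in[0,H]\big\}.
\]
\begin{lemma}[Linear Penalty]\label{le:class}
If $\beta\le5H\sqrt L$, then $[\hV_{h+1}]_\alpha\in\cV$ for every dataset, every $h\in[H]$ and every $\alpha\in[0,H]$.
\end{lemma}

\paragraph{Step 2: bounding all regressions at once.}
\begin{lemma}[Uniform Regression Bound]\label{le:conc}
Suppose the weights $\sigma_h^2(s,a;\alpha)$ are fixed in advance and are $N^3$-Lipschitz in $\alpha$. With probability at least $1-\delta/8$, the following hold for all $h,i,\alpha$ and all $f\in\cV\cup\{g^2/H:g\in\cV\}$:
\begin{align}
|\hat z_{h,i}(f,\alpha)-z_{h,i}(f)|&\le H\sqrt L\;u_{h,i}(\alpha),\label{eq:coarse}\\
|\hat z_{h,i}(f,\alpha)-z_{h,i}(f)|&\le\Big(\sqrt{2L}\max_\tau\frac{\sd_h^\tau(f)}{\sigma_h^\tau(\alpha)}+LH\|\Sigma_h(\alpha)^{-1}\|^{1/2}+1+H\sqrt{\lambda d}\Big)u_{h,i}(\alpha).\label{eq:fine}
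\end{align}
\end{lemma}
Uniformity in $\alpha$ matters because the maximizers in \eqref{eq:nuhat} depend on the data.

\paragraph{Step 3: passing from regressions to values.}
\begin{lemma}[Error Propagation]\label{le:det}
Fix a run of the procedure. Suppose the numbers $b\ge0$ and $\bar u_{h,i}$ satisfy, for all $h,i,\alpha$,
\[
\big|\hat z_{h,i}([\hV_{h+1}]_\alpha,\alpha)-z_{h,i}([\hV_{h+1}]_\alpha)\big|\le b\,u_{h,i}(\alpha),\qquad u_{h,i}(\alpha)\le\bar u_{h,i}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\max_h\|\hV_h-V_h^\star\|_\infty\le H(\beta+b)\max_{h,i}\bar u_{h,i}$.
\item If $b\le\beta$, then for all $s\in\cS$,
\[
\SubOpt(\hat\pi,s,\rho)\le2\beta\sup_{P\in\cU^\rho(P^0)}\sum_{h=1}^H\EE^{\pi^\star,P}\big[\phi(s_h,a_h)^\top\bar u_h\,\big|\,s_1=s\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:warm}]
By Lemma~\ref{le:class} and \eqref{eq:coarse}, with probability at least $1-\delta$ we may apply Lemma~\ref{le:det}(ii) with $b=\beta_1$ and $\bar u_{h,i}=\|\one_i\|_{\Lambda_h^{-1}}$. By \eqref{eq:key}, the supremum in that lemma is $\Phi(\Lambda^{-1},s)$.
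\end{proof}

\section{Proof of Theorem~\ref{th:va}}\label{ap:va}
The coarse bound \eqref{eq:coarse} shows that both $\hV$ and $\hV'$ are close to $V^\star$. Hence the weights control the variances of the regression targets, and the fine bound \eqref{eq:fine} gives pessimism. Put
\[
t=\sqrt{2/(K\kappa)},\qquad \xi=H^3t\sqrt L,\qquad\text{so that}\qquad 7\xi\le\gamma_0\le\gamma\le1 .
\]

\paragraph{The good event.} Every inverse covariance matrix has norm at most $H^2$. So $\phi^\top\tilde z_{h,1}(\alpha)$ is $KH^2$-Lipschitz in $\alpha$, and $\phi^\top\tilde z_{h,2}(\alpha)$ is $2KH^3$-Lipschitz. For every $\cD'$, the weights $\hs_h^2$ therefore have Lipschitz constant at most $4KH^3\le N^3$. They lie in $[1,H^2]$ by \eqref{eq:sigma}.

Apply Lemma~\ref{le:conc} to the pilot run, to the variance regressions, and, conditionally on $\cD'$, to the run on $\cD$. By Lemma~\ref{le:class}, the resulting bounds cover every target the algorithm uses, with the squared targets divided by $H$. Since $K\kappa\ge100L$, Lemma~\ref{le:chernoff} gives $\sum_\tau\phi_h^\tau\phi_h^{\tau\top}\succeq t^{-2}I$ for all $h$ and both datasets, except with probability $2dHe^{-K\kappa/8}\le\delta/8$. Writing $\Lambda'_h$ for either unweighted covariance matrix on $\cD'$, we then have
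\begin{equation}\label{eq:cover}
\|(\Lambda_h')^{-1}\|^{1/2}\le t,\qquad \|\Sigma_h(\alpha)^{-1}\|^{1/2}\le Ht .
\end{equation}
These four events hold together with probability at least $1-\delta/2$. The rest of the proof is deterministic.

\paragraph{Step 1: both runs are close to $V^\star$.} By \eqref{eq:coarse} and \eqref{eq:cover}, Lemma~\ref{le:det}(i) applies with $b=H\sqrt L$, taking $\bar u_{h,i}=t$ for the pilot run and $\bar u_{h,i}=Ht$ for the run on $\cD$. For all $h$, it gives
\begin{equation}\label{eq:close}
\|\hV'_h-V_h^\star\|_\infty\le2\xi/H,\qquad\|\hV_h-V_h^\star\|_\infty\le6\xi\le1 .
\end{equation}

\paragraph{Step 2: the weights are accurate.} Fix $h,s,a,\alpha$ and drop them from the notation. Let
\[
f=[\hV_{h+1}]_\alpha,\qquad f'=[\hV'_{h+1}]_\alpha,\qquad f^\star=[V^\star_{h+1}]_\alpha .
\]
Apply \eqref{eq:coarse} on $\cD'$ to $f'$ and $f'^2/H$, and average over $i$ with weights $\phi_i$. This gives
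\[
|\phi^\top\tilde z_1-\PP^0f'|\le Ht\sqrt L,\qquad|\phi^\top\tilde z_2-\PP^0f'^2|\le H^2t\sqrt L .
\]
Clipping does not increase these errors, and squaring is $2H$-Lipschitz on $[0,H]$. Hence $|\hat v-\Var f'|\le3H^2t\sqrt L\le3\xi$. The standard deviations of $f'$ and $f^\star$ are at most $H/2$, and they differ by at most $\|f'-f^\star\|_\infty\le2\xi/H$. Hence $|\Var f'-\Var f^\star|\le2\xi$. Together these give $|\hat v-\Var f^\star|\le5\xi\le\gamma$, so by \eqref{eq:sigma},
\begin{equation}\label{eq:weights}
\Var f^\star\le\hs^2+2\gamma\le3\hs^2,\qquad \hs^2\le\VV f^\star\le\VV V^\star_{h+1}.
\end{equation}
The last inequality holds because truncation is $1$-Lipschitz and so cannot increase a variance. Finally, \eqref{eq:close} gives
\begin{equation}\label{eq:eight}
\Var f\le2\Var f^\star+2\|f-f^\star\|_\infty^2\le6\hs^2+2\le8\hs^2 .
\end{equation}

\paragraph{Step 3: pessimism.} Insert \eqref{eq:cover}, \eqref{eq:eight} and $\lambda=H^{-2}$ into \eqref{eq:fine}. For $f=[\hV_{h+1}]_\alpha$, the factor in front of $u_{h,i}(\alpha)$ is at most
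\[
4\sqrt L+LH^2t+1+\sqrt d\ \le\ \big(4+\xi+\tfrac15\big)\sqrt L\ \le\ \beta_2 .
\]
By the second part of \eqref{eq:weights}, $\Sigma_h(\alpha)\succeq\Sigma_h^\star$ for every $\alpha$. Thus Lemma~\ref{le:det}(ii) applies with $b=\beta_2$ and $\bar u_{h,i}=\|\one_i\|_{\Sigma_h^{\star-1}}$. By \eqref{eq:key}, its conclusion is the claimed bound. \qed

\section{Proof of Technical Lemmas}\label{ap:lemmas}

\subsection{Proof of Lemma~\ref{le:class}}
By \eqref{eq:key},
\begin{equation}\label{eq:w}
\hQ_h=[\phi^\top w_h]_{[0,H-h+1]},\qquad\text{where}\quad w_{h,i}=\theta_{h,i}+\hat\nu_{h,i}-\beta\,u_{h,i}(\alpha_{h,i}).
\end{equation}
Hence $[\hV_h]_\alpha=f_{w_h,m}$ with $m=\min\{\alpha,H-h+1\}$, while $\hV_{H+1}=f_{0,0}$. It remains to bound $w_h$, using $\|\Sigma_h(\alpha)^{-1}\|\le H^2$. The objective in \eqref{eq:nuhat} is zero at $\alpha=0$ and never exceeds $KH^3$, and $u_{h,i}\le H$. So $|w_{h,i}|\le\sqrt d+KH^3+5H^2\sqrt L\le N^3$ by \eqref{eq:NL}. \qed

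\subsection{Proof of Lemma~\ref{le:conc}}\label{ap:conc}
Fix $h$ and $i$, and condition on $(s_h^\tau,a_h^\tau)_{\tau\in[K]}$. Since the trajectories are independent, the states $s_{h+1}^\tau$ are now independent with laws $P_h^0(\cdot|s_h^\tau,a_h^\tau)$. Abbreviate $\Sigma=\Sigma_h(\alpha)$, $u=u_{h,i}(\alpha)$, $\sigma_\tau=\sigma_h^\tau(\alpha)$ and $\sd_\tau=\sd_h^\tau(f)$, and set
\[
c_\tau=\one_i^\top\Sigma^{-1}\phi_h^\tau/\sigma_\tau^2,\qquad
\eta_\tau=f(s_{h+1}^\tau)-\phi_h^{\tau\top}z_h(f),\qquad
X(f,\alpha)=\sum_\tau c_\tau\eta_\tau .
\]
The error is noise plus ridge bias:
\begin{equation}\label{eq:split}
\hat z_{h,i}(f,\alpha)-z_{h,i}(f)=X(f,\alpha)-\lambda\one_i^\top\Sigma^{-1}z_h(f).
\end{equation}
By Cauchy--Schwarz, the bias has absolute value at most $\lambda u\|z_h(f)\|_{\Sigma^{-1}}\le H\sqrt{\lambda d}\,u$. The coefficients satisfy
\begin{equation}\label{eq:c}
\sum_\tau c_\tau^2\le\sum_\tau c_\tau^2\sigma_\tau^2=\one_i^\top\Sigma^{-1}(\Sigma-\lambda I)\Sigma^{-1}\one_i\le u^2,\qquad|c_\tau|\le\|\Sigma^{-1}\|^{1/2}u .
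\end{equation}

\paragraph{On a grid.} For fixed $(f,\alpha)$, the $c_\tau$ are constants and the $\eta_\tau$ are independent and centered. By Lemma~\ref{le:scalar}, each of the inequalities
\begin{equation}\label{eq:hb}
|X|\le H\Big(\frac L2\sum_\tau c_\tau^2\Big)^{1/2},\qquad
|X|\le\Big(2L\sum_\tau c_\tau^2\sd_\tau^2\Big)^{1/2}+LH\max_\tau|c_\tau|
\end{equation}
fails with probability at most $2e^{-L}$. Take a grid of mesh $\epsilon=N^{-12}$ for the $d+2$ parameters $(w,m,\alpha)$. It has at most $N^{16}$ points per coordinate, and so at most $N^{48d}$ points. Take a union bound over the grid, the two functions $f_{w,m}$ and $f_{w,m}^2/H$, and the two inequalities. Then remove the conditioning and sum over $(h,i)$. The total failure probability is at most $8dHN^{48d}e^{-L}\le8dHN^{-2}\le\delta/8$.

\paragraph{Off the grid.} Move each parameter by at most $\epsilon$. Then $f$ changes by at most $2\epsilon$ in the supremum norm. So $\eta_\tau$ and $\sd_\tau$, which are bounded by $H$, change by at most $4\epsilon$. Each $\sigma_\tau^{-2}$ changes by at most $N^3\epsilon$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ then shows that $c_\tau$, which is bounded by $H^2$, changes by at most $(KH^4+H^2)N^3\epsilon\le N^7\epsilon$. Consequently each of the vectors $(c_\tau\eta_\tau)_\tau$, $(c_\tau\sd_\tau)_\tau$ and $(Hc_\tau)_\tau$ changes in $\ell_1$ norm by at most
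\[
K(HN^7+4H^2)\epsilon\le N^{-4}.
\]
Thus \eqref{eq:hb} holds for all parameters, up to an additive error of $(1+\sqrt{2L}+L)N^{-4}\le1/N$. This error is at most $u$, because $\Sigma\preceq(K+1)I$. With \eqref{eq:c}, we obtain $|X|\le(H\sqrt{L/2}+1)u$ and
\begin{equation}\label{eq:noise}
|X(f,\alpha)|\le\Big(\sqrt{2L}\max_\tau\frac{\sd_\tau}{\sigma_\tau}+LH\|\Sigma^{-1}\|^{1/2}+1\Big)u .
\end{equation}
Adding the bias to \eqref{eq:noise} gives \eqref{eq:fine}. Adding it to the first bound gives \eqref{eq:coarse}, since $1+H\sqrt{\lambda d}\le H\sqrt L/5$ and $1/\sqrt2+1/5<1$. \qed

\subsection{Proof of Lemma~\ref{le:det}}
With $V=\hV_{h+1}$, the objectives in \eqref{eq:dual} and \eqref{eq:nuhat} differ at each $\alpha$ by at most $b\,u_{h,i}(\alpha)$. Evaluating each objective at the maximizer of the other gives
\[
-b\,\bar u_{h,i}\le\hat\nu_{h,i}-\nu_{h,i}(\hV_{h+1})\le b\,u_{h,i}(\alpha_{h,i}).
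\]
By \eqref{eq:w}, the difference $\phi^\top w_h-\cT_h\hV_{h+1}$ therefore has absolute value at most $(\beta+b)\phi^\top\bar u_h$, and it is nonpositive if $b\le\beta$. Since $\cT_h\hV_{h+1}$ takes values in $[0,H-h+1]$, both properties survive clipping:
\begin{equation}\label{eq:onestep}
|\hQ_h-\cT_h\hV_{h+1}|\le(\beta+b)\,\phi^\top\bar u_h,\qquad\text{and}\qquad \hQ_h\le\cT_h\hV_{h+1}\ \text{ if }b\le\beta .
\end{equation}

(i) By \eqref{eq:bellman}, \eqref{eq:onestep} and nonexpansiveness,
\[
\|\hV_h-V_h^\star\|_\infty\le\|\hV_{h+1}-V_{h+1}^\star\|_\infty+(\beta+b)\max_i\bar u_{h,i}.
\]
Summing over the steps proves the claim.

(ii) By \eqref{eq:onestep}, $\hV_h(s)\le[\cT_h\hV_{h+1}](s,\hat\pi_h(s))$. Monotonicity and \eqref{eq:bellman} then give $\hV_1\le V_1^{\hat\pi}$. For a lower bound on $\hV_1$, fix $\varepsilon>0$ and choose $\mu_{h,i}\in\cU^\rho_{h,i}$ with $\int\hV_{h+1}\,d\mu_{h,i}\le\nu_{h,i}(\hV_{h+1})+\varepsilon$. These factors define some $P\in\cU^\rho(P^0)$. For $a=\pi_h^\star(s)$, \eqref{eq:onestep} gives
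\[
\hV_h(s)\ge\hQ_h(s,a)\ge r_h(s,a)+\int\hV_{h+1}\,dP_h(\cdot|s,a)-2\beta\,\phi(s,a)^\top\bar u_h-\varepsilon .
\]
Unrolling along $(\pi^\star,P)$, we get
\[
V_1^{\hat\pi}(s)\ge\hV_1(s)\ge V_1^{\pi^\star,P}(s)-2\beta\sum_{h=1}^H\EE^{\pi^\star,P}\big[\phi(s_h,a_h)^\top\bar u_h\,\big|\,s_1=s\big]-H\varepsilon .
\]
Now use $V_1^{\pi^\star,P}\ge V_1^\star$, bound the sum by its supremum over $P$, and let $\varepsilon\to0$. \qed

\section{Proof of Proposition~\ref{pr:log}}\label{ap:log}
Let $\ell=L/d=50\log N\ge100$, so that $\beta_2=5\sqrt\ell$. The added hypothesis gives $\xi\sqrt L\le\sqrt\ell/7$. The good event and Steps~1 and~2 of Appendix~\ref{ap:va} used only $\beta_2\le5\sqrt L$, so they remain valid. To repeat Step~3, it suffices to bound the error \eqref{eq:split} for $f=[\hV_{h+1}]_\alpha$ by $5\sqrt\ell\,u$.

The proof of \eqref{eq:noise} used two properties of the targets: they take values in $[0,H]$, and they are fixed $2$-Lipschitz functions of the grid parameters. Both properties hold for
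\[
f^\star=[V_{h+1}^\star]_\alpha\qquad\text{and}\qquad f^\circ=(H+f_{w,m}-f^\star)/2 .
\]
So \eqref{eq:noise} holds for all $f^\circ$, except with probability $2dHN^{48d}e^{-L}\le\delta/8$. For $f^\star$ only $\alpha$ needs a grid. Hence \eqref{eq:noise} holds for all $f^\star$ with $\ell$ in place of $L$, except with probability $2dHN^{16}e^{-\ell}\le\delta/8$. Together with the good event, the total failure probability is below $\delta$.

Choose $(w,m)$ with $f_{w,m}=f$. The noise is linear in the target and vanishes on constants, so $X(f,\alpha)=X(f^\star,\alpha)+2X(f^\circ,\alpha)$. We have $\sd_h^\tau(f^\star)\le\sqrt3\,\sigma_\tau$ by \eqref{eq:weights}, and $\sd_h^\tau(f^\circ)\le3\xi$ by \eqref{eq:close}. Also $LH\|\Sigma^{-1}\|^{1/2}\le\xi\sqrt L$ by \eqref{eq:cover}. Therefore
\[
|X(f,\alpha)|\le\big(\sqrt{6\ell}+(6\sqrt2+3)\,\xi\sqrt L+3\big)u\le\big(4.1\sqrt\ell+3\big)u .
\]
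By \eqref{eq:cover} again, the bias is at most $\lambda u\cdot Ht\cdot H\sqrt d=t\sqrt d\,u\le u$. The total error is at most $(4.1\sqrt\ell+4)u\le5\sqrt\ell\,u$. \qed

\section{Auxiliary Lemmas}
\begin{lemma}[Hoeffding and Bernstein inequalities {\citep[Chapter 2]{blm}}]\label{le:scalar}
Let $Y_1,\dots,Y_K$ be independent and centered, with $Y_\tau$ confined to an interval of length $b_\tau$. For $x>0$, each of the following fails with probability at most $2e^{-x}$:
\[
\Big|\sum_\tau Y_\tau\Big|\le\Big(\frac x2\sum_\tau b_\tau^2\Big)^{1/2},\qquad
\Big|\sum_\tau Y_\tau\Big|\le\Big(2x\sum_\tau\EE Y_\tau^2\Big)^{1/2}+x\max_\tau b_\tau .
\]
\end{lemma}

\begin{lemma}[Matrix Chernoff inequality {\citep[Theorem 1.1]{tropp}}]\label{le:chernoff}
Let $x_1,\dots,x_K$ be independent random vectors in the unit ball of $\RR^d$ with $\EE[x_\tau x_\tau^\top]\succeq\kappa I$. Then $\sum_\tau x_\tau x_\tau^\top\succeq(K\kappa/2)I$ with probability at least $1-de^{-K\kappa/8}$.
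\end{lemma}

\end{document}
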